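# STABILITY IN TRACE NORM AND THE COMPLEXITY OF BAGGED LEARNING ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We relate two ways of analysing a learning algorithm, stability and Rademacher averages. Take any symmetric algorithm with losses in $[0,1]$, and average its loss over the half-samples of an i.i.d. sample of size $n$. We prove that, with probability $0.9$, the result is close in $L_1(P)$ to a class that depends on the algorithm and on $P$ but not on the data. The distance and the Rademacher average of the class are both $O(\kappa\log^3 n+1/n)$, where $\kappa$ is the expected trace norm of the operator describing the influence of one observation. In the other direction, small complexity of an algorithm forces the leave-one-out matrix of its bagged version to have small trace norm. The main tool is a dimension-free information inequality for vector-valued U-statistics, which extends Hoeffding's variance bound to all Schatten norms of index $1<p\le 2$.

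*Key words and phrases:* Statistical learning theory, stability, Rademacher averages, bagging, U-statistics, trace norm.

## 1. Introduction

There are two usual explanations of why a learning algorithm generalizes. One is that its output lies in a small class, over which empirical and expected errors are uniformly close. The other is that its output changes little when one observation is changed. Bousquet (2003, Section 3.2) presents them side by side, and reweights the class in order to adapt the first explanation to the algorithm. We ask how the two are related when the class and the weights are chosen in the best possible way.

The effect of one observation is described by a kernel $k(x,y)$, the change of the loss at a test point $y$ caused by a training point $x$. The expected difference between true and empirical error involves only the diagonal of this kernel. On a finite space it is a multiple of the *trace* of the associated operator. We shall show that uniform convergence is governed by the *trace norm* of that operator.

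For an algorithm that is linear in the empirical measure, this is not surprising. Its output fluctuates in a fixed ellipsoid, whose width is the sum of its axes. In general, however, the operator depends on the sample. It may have low rank at every sample while its range turns through infinitely many directions. We then have many small local ellipsoids, and no apparent reason why they should fit into one small class.

We prove that they do, up to logarithmic factors and a small error in $L_1(P)$, once the algorithm is *bagged*, that is, averaged over subsamples. The bagged loss is the expected loss of the algorithm that discards part of the data at random before running. Discarding one percent is enough, and the expected risk is then that of the original algorithm on the remaining data. We need no assumption on the distribution, the hypothesis space or the number of parameters.

We also prove a converse in terms of a sampled version of the operator. Without bagging we obtain only a weaker bound.

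Section 2 gives the definitions, and Section 3 states the new inequalities on which the results rest. Section 4 discusses earlier work, and Section 5 contains the main result. The tools that we quote and all the proofs are in the Appendix.

## 2. Preliminaries

### 2.1 *Notation and definitions*

Let $P$ be a probability measure on a standard Borel space $\mathcal Z$. Let $S=(Z_1,\dots,Z_n)$ be an i.i.d. sample with empirical measure $P_n$. For $B\subset[n]=\{1,\dots,n\}$, the operator $\mathbb E_B$ integrates out the variables $Z_B=(Z_j)_{j\in B}$. Given a fresh sample $Z'_1,\dots,Z'_m$ and independent random signs $\sigma_i$, we put
$$R_mf=\frac1m\sum_{i=1}^m\sigma_if(Z_i').$$

The Schatten norm $\|K\|_p$ of an operator is the $\ell_p$ norm of its singular values, so $\|K\|_1$ is the trace norm. We write $[x]_\theta$ for $x$ clipped to $[-\theta,\theta]$, and $C$ for universal constants.

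An algorithm maps a sample $T\in\mathcal Z^s$ to the loss function $f_T:\mathcal Z\to[0,1]$ of its output. We assume that $f_T(y)$ is jointly measurable and symmetric in the points of $T$. For $n>s$, the *bagged loss* is
$$\bar f_S=\binom ns^{-1}\sum_{A\subset[n],\,|A|=s}f_{Z_A}.\tag{2.1}$$

### 2.2 *Two ways of measuring an algorithm*

#### 2.2.1 *Stability*

For $t\in\mathcal Z^{s-1}$, define
$$k_t(x,\cdot)=f_{(t,x)}-\int f_{(t,x')}\,dP(x'),\qquad K_th=\int k_t(x,\cdot)\,h(x)\,dP(x).$$
We call $K_t:L_2(P)\to L_2(P)$ the *influence operator*, and we put
$$\kappa_p=\big(\mathbb E\|K_t\|_p^p\big)^{1/p},\qquad t\sim P^{\otimes(s-1)}.$$
These definitions and (2.1) also make sense when $f_T$ is a vector of $\mathbb R^D$. In that case $K_t$ maps $L_2(P)$ to $\mathbb R^D$.

Separating the points inside and outside the subsample gives
$$\mathbb E[P\bar f_S-P_n\bar f_S]=-\frac sn\,\mathbb E\int k_t(x,x)\,dP(x).\tag{2.2}$$
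When $\mathcal Z$ is finite, the integral is the trace of $K_t$.

#### 2.2.2 *Complexity*

A *weighted class* is a finite set $\mathcal F$ of bounded functions together with a penalty $\pi:\mathcal F\to\mathbb R$ such that
$$\mathbb E\max_{f\in\mathcal F}\big(R_mf-\pi(f)\big)\le0.$$
This forces $\pi\ge0$. By symmetrization it also gives the uniform bound
$$\mathbb E\max_{f\in\mathcal F}\big(Pf-P_mf-2\pi(f)\big)\le0.$$
Constant penalties correspond to global Rademacher averages, and other penalties to localization and reweighting.

The *complexity* of a random function $h$ is
$$\mathcal C_m(h)=\inf_{(\mathcal F,\pi)}\ \mathbb E\min_{f\in\mathcal F}\big(\pi(f)+P|h-f|\big).$$
The infimum runs over non-random weighted classes, which may depend on $P$ and on the law of $h$.

Suppose that $\mathcal C_m(h)<r$ and $0<\delta<1$. Then the class $\{f:\pi(f)\le r/\delta\}$ has Rademacher average at most $r/\delta$. By Markov's inequality, $h$ is within $L_1(P)$ distance $r/\delta$ of this class with probability at least $1-\delta$.

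## 3. Information inequalities for functions of independent variables

For a square integrable random vector $W$ of $\mathbb R^D$, let $I(W;\varepsilon)$ be the mutual information between $W$ and $W+\varepsilon G$, where $G$ is an independent standard Gaussian vector. It measures the size of the law of $W$ at resolution $\varepsilon$.

### 3.1 *Results*

Split $[n]$ into two non-empty blocks, and continue splitting until only singletons remain. This gives a binary tree. A block $B$ has a depth $k(B)$ and, unless it is the root, a sibling $B'$. Let
$$\Pi_B=\sum_{j\in B}(\mathbb E_{B\setminus j}-\mathbb E_B)$$
be the Hájek projection in the variables of $B$. For a function $W$ of the sample, put
$$\Lambda_B=\Pi_B(W-\mathbb E_{B'}W),\qquad \Sigma_B=\mathbb E_B[\Lambda_B\Lambda_B^{\top}],$$
with $\Lambda_{[n]}=\Pi_{[n]}W$ at the root.

**THEOREM 3.1.** *Let $Z_1,\dots,Z_n$ be independent, and let $W\in\mathbb R^D$ be a square integrable function of them. If $\varepsilon_k>0$ and $\sum_{k\ge0}\varepsilon_k^2=\varepsilon^2$, then*
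$$I(W;\varepsilon)\le\frac12\sum_B\mathbb E\log\det\big(\mathrm{Id}+\varepsilon_{k(B)}^{-2}\Sigma_B\big).$$

Except at the root, these terms involve second differences of $W$. For a bagged function they can be controlled by first differences.

**THEOREM 3.2.** *Let $f:\mathcal Z^s\to\mathbb R^D$ be symmetric and square integrable, and let $n>s$. For all $1<p\le2$ and $\varepsilon>0$,*
$$I(\bar f_S;\varepsilon)\le\frac{256}{(p-1)^{p+1}}\left(\frac{s\,\kappa_p}{\varepsilon\sqrt{n-s}}\right)^p.$$

### 3.2 *Consequences*

#### 3.2.1 *Comparison with the variance bound*

Hoeffding's (1948) formula for the variance of a U-statistic gives
$$\mathbb E\|\bar f_S-\mathbb E\bar f_S\|^2\le s^2\kappa_2^2/n,\tag{3.1}$$
which implies the case $p=2$. For $p<2$, the same calculation bounds the information in terms of $\operatorname{tr}(\mathbb EK_tK_t^*)^{p/2}$. Theorem 3.2 replaces this by $\mathbb E\operatorname{tr}(K_tK_t^*)^{p/2}$. The first quantity can be arbitrarily large when every $K_t$ has rank one and norm one, while the second then equals one.

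The bound is attained up to a factor depending on $p$. Take $s=1$, and let $f$ be Gaussian with covariance $n\varepsilon^2\mathrm{Id}$. Both sides are then of order $D$.

#### 3.2.2 *Compression*

By Lemma A.1(d), $\bar f_S$ can be recovered from $\bar f_S+\varepsilon G$ with mean squared error at most $2\varepsilon^2I(\bar f_S;\varepsilon)$. For $p<2$, the bound on this error tends to zero with $\varepsilon$. Any accuracy is therefore reached with an amount of information about the sample that does not depend on $D$. A bound on the variance alone gives no such conclusion.

## 4. Previous work

### 4.1 *From stability to a class of functions*

Stability gives error bounds without reference to a class (Bousquet and Elisseeff (2002)). It can succeed when uniform convergence over the whole hypothesis space fails (Shalev-Shwartz *et al.* (2010)). Uniform convergence can even fail on the typical outputs of an algorithm that generalizes (Nagarajan and Kolter (2019)).

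Negrea *et al.* (2020) therefore apply uniform convergence to a surrogate of the output. Bartlett *et al.* (2021) split certain interpolating rules into a simple part and a spiky part. Our definition of $\mathcal C_m$ follows these ideas.

The closest general result that we know is that of Liu *et al.* (2017). They place the output of a stable algorithm in a ball around its mean, in a Banach space of suitable type, and bound the Rademacher average of that ball. This uses the size of each perturbation but not their joint spectrum. The analogue in our setting is the class $\{\mathbb E\bar f_S\}$, for which (3.1) gives
$$\mathcal C_n(\bar f_S)\le s\kappa_2/\sqrt n.\tag{4.1}$$

Soloff *et al.* (2024) show that bagging makes any bounded algorithm stable at each fixed test point. Their result does not concern the size of the set of outputs.

### 4.2 *A simple application of a Gaussian inequality*

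For a random vector $v$ of $\mathbb R^n$, let $\Gamma(v)$ be the supremum of $\mathbb E\langle v,G\rangle$ over all couplings of $v$ with a standard Gaussian vector $G$. This is Fernique's functional; see Liu (2025). By Lemma A.4, when $v$ takes finitely many values, it is the least expected penalty of a weighted class containing them, with Gaussian variables in place of signs.

The recent preprint *Synthetic geometry of measure-valued maps* (2027, Proposition 4.5) shows that Brenier rearrangement does not increase Gaussian total variation measured in trace norm. This extends the multi-bubble inequality of Milman and Neeman (2022). For a Lipschitz map $v:\mathbb R^n\to\mathbb R^n$, it gives
$$\Gamma(v(G))\le\mathbb E\|\nabla v(G)\|_1.\tag{4.2}$$

This answers our question for bagged algorithms when the class may depend on a double sample $(Z_j^+,Z_j^-)_{j\le n}$, as in Sachs *et al.* (2023). To see this, suppose that the algorithm is defined for all sample sizes. For $a\in\{-1,0,1\}^n$, train it on the points $Z_j^{a_j}$ with $a_j\ne0$, and put
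$$u(a)_i=f_a(Z_i^-)-f_a(Z_i^+).$$

Let uniform signs $\sigma$ choose the sample, and let independent uniform bits $\xi$ choose the subsample. Put $u=u(\sigma\xi)$ and $\bar u=\mathbb E_\xi u$. Let the $j$-th column of $\Delta$ be the change of $u$ when $\xi_j$ goes from $0$ to $1$. Then $\bar\Delta=\frac12\mathbb E_\xi\Delta$ is the leave-one-out matrix of $\bar u$.

**PROPOSITION 4.1.** *Conditionally on the double sample,*
$$\Gamma(\bar u)\le\sqrt{2/\pi}\ \mathbb E\|\Delta\|_1,\qquad \mathbb E\|\bar\Delta\|_1\le\sqrt{\pi/2}\ \Gamma(u).$$

The proof encodes the two possible values of each observation by the sign of a Gaussian variable. It gives no class fixed before seeing the data, where each observation ranges over all of $\mathcal Z$. Our other results treat that problem and do not use (4.2).

## 5. Main result

### 5.1 *Statement*

**THEOREM 5.1.** *There is a universal constant $C$ with the following property. For every distribution $P$, every symmetric algorithm on $s$ points with losses in $[0,1]$, every $n>s$ with $n\ge3$, and every $m\le n$,*
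$$\mathcal C_m(\bar f_S)\le C\,\frac{s}{\sqrt{m(n-s)}}\,\kappa_1\log^3n+\frac1n.$$
*In particular, if $s\le0.99\,n$, then $\mathcal C_n(\bar f_S)\le 10C\kappa_1\log^3n+1/n$.*

The theorem has the following consequence for algorithms that are not bagged.

**COROLLARY 5.1.** *For every such algorithm with $s\ge2$, and $T\sim P^{\otimes s}$,*
$$\mathcal C_s(f_T)\le\min_{1\le d\le s}\left(C\kappa_1\sqrt{s/d}\,\log^3(2s)+\kappa_2\sqrt d\right)+\frac1s,$$
*where $d$ runs over the integers.*

For the converse, let $\bar f_{S\setminus j}$ be the average (2.1) restricted to the sets that avoid $j$. The leave-one-out matrix on a fresh sample is
$$L_{ij}=\bar f_S(Z_i')-\bar f_{S\setminus j}(Z_i'),\qquad 1\le i,j\le n.$$

**THEOREM 5.2.** *For every $P$ and every symmetric algorithm on $s$ points with losses in $[0,1]$, if $n=2s$ and $T\sim P^{\otimes s}$, then*
$$\frac1n\,\mathbb E\|L\|_1\le\sqrt{2\pi\log n}\ \mathcal C_n(f_T)+\frac1n.$$

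### 5.2 *Discussion*

Take $n=2s$, and suppose that every $K_t$ has rank at most $r$ and operator norm at most $1/s$. The bound (4.1) is then at most $\sqrt{r/n}$. Theorem 5.1 gives $O(r\log^3n/n)$, which up to logarithms is the complexity radius of a model with $r$ parameters. No such model is assumed, and the $r$ active directions may depend on the sample in any way.

Theorem 5.2 gives an obstruction to uniform convergence. If $\mathbb E\|L\|_1/n$ is large, then no choice of class, weights and $L_1$ surrogate gives a small Rademacher bound. This holds even if the diagonal in (2.2) is small. The matrix $L$ can be computed from the data and a held-out sample.

The two theorems are not exact converses. The matrix $L$ samples the influence kernel at $n$ points on each side, whereas $\kappa_1$ involves the whole operator.

The error in $L_1(P)$ cannot be dispensed with. Let $P$ have no atoms, and let $f_T$ be $0$ on $T$ and $1$ elsewhere. Then $\kappa_1=0$, but $P\bar f_S-P_n\bar f_S=s/n$.

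Some averaging is also needed for complexity to control stability. Suppose that $f_T$ is the constant $0$ or $1$ according to the parity of $s$ fair bits. Then $\mathcal C_n(f_T)\le n^{-1/2}$, whereas $\kappa_1=1/2$.

### 5.3 *Sketch of the proof*

Information is subadditive over independent blocks of variables. On each block we remove the linear part, whose information is bounded through its *conditional* covariance, and we split the block again. Conditioning is what allows the directions to depend on the sample. Dyadic blocks are also used in the moment bounds of Bousquet *et al.* (2020).

Consider the level at which blocks contain a fraction $\delta$ of the sample. There are about $1/\delta$ of them. Each linear part gains a factor $\sqrt\delta$ from the size of its block. It gains another $\sqrt\delta$ because the bagged influence operator is insensitive to the sibling block, which follows from the uniform convexity of Schatten norms. The level thus contributes $\delta^{p-1}$, and this is summable for $p>1$.

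Finally we take $p=1+1/\log n$ and pass from information to a class. This step combines the chaining of mutual information (Asadi *et al.* (2018)) with the classical clipping of increments (see Talagrand (2021)).

## 6. Conclusion

The expected generalization error of an algorithm is given by the diagonal of its influence kernel. We have shown that the trace norm of the same kernel bounds the complexity of the bagged algorithm, for every distribution. We have also shown that complexity bounds a sampled trace norm after bagging.

We have not been able to remove bagging from Theorem 5.1. Corollary 5.1 gives roughly the geometric mean of $\kappa_1$ and the classical quantity $\sqrt s\,\kappa_2$. Inequality (4.2) suggests that a bound of order $\kappa_1$ may hold.

## Appendix

### A. Tools

**LEMMA A.1.** *Let $W,W'$ be square integrable vectors of $\mathbb R^D$.*

(a) *If $W$ has covariance $\Sigma$ and $1\le p\le2$, then*
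$$I(W;\varepsilon)\le\tfrac12\log\det(\mathrm{Id}+\varepsilon^{-2}\Sigma)\le\varepsilon^{-p}\operatorname{tr}\Sigma^{p/2}.$$

(b) *$I(W+W';\sqrt{\varepsilon^2+\varepsilon'^2})\le I(W;\varepsilon)+I(W';\varepsilon')$.*

(c) *If $W$ is a function of independent variables $X_1,X_2$, then*
$$I(W;\varepsilon)\le I(W;\varepsilon\mid X_1)+I(W;\varepsilon\mid X_2).$$

(d) *$\mathbb E\|W-\mathbb E[W\mid W+\varepsilon G]\|^2\le2\varepsilon^2I(W;\varepsilon)$.*

PROOF. Write $\mathrm{MI}$ for mutual information.

(a) Use the maximum entropy property of the Gaussian law, and then $\frac12\log(1+x^2)\le\frac1p\log(1+x^p)\le x^p$.

(b) Let $Y,Y'$ be observations of $W,W'$ with independent noises. By data processing, the left side is at most $\mathrm{MI}((W,W');(Y,Y'))$. This is at most $\mathrm{MI}(W;Y)+\mathrm{MI}(W';Y')$.

(c) The left side equals $\mathrm{MI}(X_1;Y)+\mathrm{MI}(X_2;Y\mid X_1)$. By independence, $\mathrm{MI}(X_1;Y)\le\mathrm{MI}(X_1;Y\mid X_2)$.

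(d) By Guo *et al.* (2005), $2I(W;\varepsilon)$ is the integral of the minimum mean squared error over signal-to-noise ratios in $[0,\varepsilon^{-2}]$. The integrand is non-increasing. □

The next result is a special case of the main theorem of Ricard and Xu (2016), which builds on Ball *et al.* (1994). For a random operator $X$, write $|||X|||=(\mathbb E\|X\|_p^p)^{1/p}$.

**LEMMA A.2.** *If $1<p\le2$, $|||X|||<\infty$ and $X'$ is a conditional expectation of $X$, then*
$$|||X'|||^2+(p-1)|||X-X'|||^2\le|||X|||^2.$$

We also use the Donsker–Varadhan inequality and Kantorovich duality, in the following forms.

**LEMMA A.3.** *If $F$ is bounded and $\mathbb Ee^{F(X,y)}\le1$ for every $y$, then $\mathbb EF(X,Y)\le\mathrm{MI}(X;Y)$.*

**LEMMA A.4.** *Let $(X_f)_{f\in\mathcal F}$ be a finite family of integrable random variables, and let $\mu$ be a law on $\mathcal F$. The supremum of $\mathbb EX_g$ over all couplings of this family with $g\sim\mu$ equals*
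$$\inf_{\pi:\mathcal F\to\mathbb R}\Big(\mathbb E\max_f\big(X_f-\pi(f)\big)+\int\pi\,d\mu\Big).$$

### B. Proofs

PROOF OF THEOREM 3.1. Put
$$W_B=W-\mathbb E_BW-\Pi_BW,$$
which vanishes when $B$ is a singleton. Let $A$ be a block with children $B$ and $B'$. Since $\Pi_A=\Pi_B\mathbb E_{B'}+\Pi_{B'}\mathbb E_B$, we have
$$W_A=W_B+\Lambda_B+\big(\mathbb E_BW-\mathbb E_AW-\Pi_{B'}\mathbb E_BW\big).\tag{B.1}$$
The term in parentheses does not depend on $Z_B$.

Write $I_B$ for information conditional on the variables outside $B$, and put $\eta_k^2=\sum_{l>k}\varepsilon_l^2$. Suppose that $A$ has depth $k$. We apply Lemma A.1(c) conditionally on the variables outside $A$, and then (B.1) and Lemma A.1(b). This gives
$$I_A(W_A;\eta_k)\le\sum_BI_B(W_A;\eta_k)\le\sum_B\big(I_B(\Lambda_B;\varepsilon_{k+1})+I_B(W_B;\eta_{k+1})\big),$$
where the sums run over the two children of $A$.

At the root, Lemma A.1(b) gives
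$$I(W;\varepsilon)\le I(\Lambda_{[n]};\varepsilon_0)+I(W_{[n]};\eta_0).$$
Descending to the leaves, we obtain
$$I(W;\varepsilon)\le\sum_BI_B(\Lambda_B;\varepsilon_{k(B)}).$$
Given the variables outside $B$, the vector $\Lambda_B$ is centered and has covariance $\Sigma_B$. Lemma A.1(a) completes the proof. □

For $A\subset[n]$ with $|A|\ge s-1$, let $\bar K_A$ be the average of $K_{Z_{A'}}$ over all subsets $A'\subset A$ of size $s-1$. The next lemma is the step that needs $n>s$.

**LEMMA B.1.** *Let $1<p\le2$ and $\kappa_p<\infty$. For $j\in[n]$ and a non-empty set $B'\subset[n]\setminus j$,*
$$|||(\mathrm{Id}-\mathbb E_{B'})\bar K_{[n]\setminus j}|||\le\kappa_p\sqrt{\frac{8|B'|}{(p-1)(n-s)}}.$$

PROOF. Let $b=|B'|$. The left side is at most $2\kappa_p$, so we may assume $b\le n-s$. Then
$$l=\lfloor(n-s)/b\rfloor\ge(n-s)/(2b).$$

The U-statistics $\bar K_{[N]}$, $N\ge s-1$, form a reverse martingale whose first term has norm $\kappa_p$. Apply Lemma A.2 along the indices $s-1,\ s-1+b,\ \dots,\ s-1+lb$ and sum. We find some $N$ with $s-1+b\le N\le n-1$ such that
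$$|||\bar K_{[N]}-\bar K_{[N-b]}|||^2\le\frac{\kappa_p^2}{(p-1)l}.\tag{B.2}$$

Now $\bar K_{[n]\setminus j}$ is the average of $\bar K_A$ over the subsets $A\subset[n]\setminus j$ of size $N$. For each such $A$, choose $A'\subset A\setminus B'$ of size $N-b$. Since $\bar K_{A'}$ does not depend on $Z_{B'}$,
$$(\mathrm{Id}-\mathbb E_{B'})\bar K_A=(\mathrm{Id}-\mathbb E_{B'})(\bar K_A-\bar K_{A'}).$$
By exchangeability and (B.2), this has norm at most $2\kappa_p/\sqrt{(p-1)l}$. Averaging over $A$ proves the lemma. □

PROOF OF THEOREM 3.2. We apply Theorem 3.1 to $W=\bar f_S$, splitting each block as evenly as possible. A block of depth $k$ then has at most $\lceil n2^{-k}\rceil$ elements. This is at most $2^{1-k}n$, because such a block exists only if $n2^{-k}>1/2$. The proof has three steps.

*1. One block.* As a function of $Z_j$, the vector $(\mathrm{Id}-\mathbb E_{\{j\}})W$ is the kernel of the operator $\frac sn\bar K_{[n]\setminus j}$. Hence, for a block $B$ other than the root, the $j$-th summand of $\Lambda_B$ is the kernel of
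$$M=\frac sn\,\mathbb E_{B\setminus j}(\mathrm{Id}-\mathbb E_{B'})\bar K_{[n]\setminus j}.$$

By symmetry, $M$ is the same for all $j\in B$. Given the variables outside $B$, the summands are independent and centered. Therefore $\Sigma_B=|B|MM^*$. Jensen's inequality and Lemma B.1 give
$$\mathbb E\operatorname{tr}\Sigma_B^{p/2}\le\Big(\frac{s\kappa_p}n\Big)^p\left(\frac{8|B||B'|}{(p-1)(n-s)}\right)^{p/2}.$$
At the root we have $M=\frac sn\mathbb EK_t$, so that $\operatorname{tr}\Sigma_{[n]}^{p/2}\le(s\kappa_p/\sqrt n)^p$.

*2. One level.* Put $\lambda=s/\sqrt{n-s}$ and $q=2^{-(p-1)/2}$. The blocks of depth $k\ge1$ are disjoint and come in sibling pairs. Thus
$$\sum_{k(B)=k}(|B||B'|)^{p/2}\le\sum_{k(B)=k}|B|^p\le n(2^{1-k}n)^{p-1}\le2n^pq^{2k}.$$
It follows that, for every $k\ge0$,
$$\sum_{k(B)=k}\mathbb E\operatorname{tr}\Sigma_B^{p/2}\le2\Big(\frac8{p-1}\Big)^{p/2}(\lambda\kappa_p)^pq^{2k}.$$

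*3. Summation.* Take $\varepsilon_k^2=\varepsilon^2(1-q)q^k$. Then $\varepsilon_k^{-p}\le\varepsilon^{-p}(1-q)^{-p/2}q^{-k}$. Theorem 3.1 and Lemma A.1(a) yield
$$I(W;\varepsilon)\le2\Big(\frac8{p-1}\Big)^{p/2}(1-q)^{-1-p/2}\Big(\frac{\lambda\kappa_p}\varepsilon\Big)^p.$$
To conclude, note that $1-q\ge(p-1)/4$ and $2\cdot8^{p/2}\cdot4^{1+p/2}\le256$. □

We now convert information into a weighted class.

**LEMMA B.2.** *Let $H\subset L_2(P)$ be the space of functions that are constant on the cells of a finite partition into sets of positive measure. Let $h$ be a bounded random element of $H$. For $\varepsilon_0>0$ and $\varepsilon_k=2^k\varepsilon_0$,*
$$\mathcal C_m(h)\le\frac{12}{\sqrt m}\sum_{k\ge0}\varepsilon_kI(h;\varepsilon_k)+\frac{\varepsilon_0\sqrt m}2.$$

PROOF. Put $I_k=I(h;\varepsilon_k)$ and $a=m^{-1/2}\sum_k\varepsilon_kI_k$. Norms in this proof are those of $L_2(P)$.

*1. The surrogate.* Let $\beta$ be an independent standard Brownian motion in $H$. Put $Y_k=h+\beta(\varepsilon_k^2)$ and
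$$h_k=\mathbb E[h\mid Y_k]=\mathbb E[h\mid Y_k,Y_{k+1},\dots].$$
This is a reverse martingale. By Lemma A.1(d) and $I_{k+1}\le I_k$,
$$\mathbb E\|h_k-h_{k+1}\|^2\le\mathbb E\|h-h_{k+1}\|^2\le8\varepsilon_k^2I_k.$$
Since $h$ is bounded and $I_k\to0$, Pinsker's inequality gives $\mathbb E\|h_k-\mathbb Eh\|\to0$.

Fix $\eta>0$, and choose $N$ with $\mathbb E\|h_N-\mathbb Eh\|\le\eta$. With $\theta_k=\sqrt m\,\varepsilon_k$, define
$$\phi_k=[h_k-h_{k+1}]_{\theta_k},\qquad g=\mathbb Eh+\sum_{k<N}\mathbb E[\phi_k\mid h].$$

We have $|x-[x]_\theta|\le x^2/(4\theta)$, so the total expected error due to clipping is at most $2a$ in $L_1(P)$. Moreover,
$$\mathbb E\|h-h_0\|\le\varepsilon_0\sqrt{2I_0}\le\frac{\varepsilon_0I_0}{\sqrt m}+\frac{\varepsilon_0\sqrt m}2.$$
By Jensen's inequality,
$$\mathbb E\,P|h-g|\le3a+\varepsilon_0\sqrt m/2+\eta.\tag{B.3}$$

*2. Arbitrary couplings.* Couple $h$ in any way with $X=(Z'_i,\sigma_i)_{i\le m}$, and take $\beta$ independent of both. Data processing gives
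$$\mathrm{MI}(X;\phi_k)\le\mathrm{MI}(h;(Y_k,Y_{k+1}))=I_k.$$

For a fixed function $\phi$ with $|\phi|\le\theta$,
$$\mathbb E\exp(mR_m\phi/\theta)=\big(P\cosh(\phi/\theta)\big)^m\le\exp(mP\phi^2/\theta^2).$$
Lemma A.3 therefore gives
$$\mathbb ER_m\phi_k\le\frac{\theta_kI_k}m+\frac{\mathbb EP\phi_k^2}{\theta_k}\le\frac{9\varepsilon_kI_k}{\sqrt m}.$$
Since $\mathbb E[\phi_k\mid h,X]=\mathbb E[\phi_k\mid h]$ and $\mathbb ER_m(\mathbb Eh)=0$, we conclude that $\mathbb ER_mg\le9a$.

*3. The class.* Let $g'$ be the conditional expectation of $g$ on a finite sub-$\sigma$-field of $\sigma(h)$, fine enough that $\mathbb E\,P|g-g'|\le\eta$. Let $\mathcal F$ be its set of values.

Any coupling of $g'$ with $X$ extends to a coupling of $h$ with $X$ in which these two are independent given $g'$. Since $\mathbb E[g\mid g']=g'$, Step 2 gives
$$\mathbb ER_mg'=\mathbb ER_mg\le9a.$$

Apply Lemma A.4 and add a suitable constant to the penalty. We obtain $\pi$ with
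$$\mathbb E\max_{f\in\mathcal F}\big(R_mf-\pi(f)\big)=0,\qquad \mathbb E\pi(g')\le9a+\eta.$$
Combine this with (B.3), and let $\eta\to0$. □

PROOF OF THEOREM 5.1. We may assume $\kappa_1<\infty$. Let $Q$ be the conditional expectation onto a space $H$ as in Lemma B.2. The influence operator of $Qf$ is $QK_t$. Since $|k_t|\le1$, its singular values are at most $1$. Hence
$$\mathbb E\|QK_t\|_p^p\le\kappa_1\qquad\text{for all }p\ge1.$$

Take $p=1+1/\log n$, $\varepsilon_0=n^{-3/2}$ and $\lambda=s/\sqrt{n-s}\le n$. We have
$$(p-1)^{-p-1}\le2\log^2n,\qquad(\lambda/\varepsilon_0)^{p-1}\le e^{5/2},\qquad\sum_{k\ge0}2^{-k(p-1)}\le2\log n.$$
Theorem 3.2 then gives
$$\sum_{k\ge0}\varepsilon_kI(Q\bar f_S;\varepsilon_k)\le512\,\lambda\kappa_1\log^2n\sum_{k\ge0}(\lambda/\varepsilon_k)^{p-1}\le C\lambda\kappa_1\log^3n.$$

By Lemma B.2 and $m\le n$,
$$\mathcal C_m(\bar f_S)\le\frac{C\lambda\kappa_1\log^3n}{\sqrt m}+\frac1{2n}+\mathbb E\,P|\bar f_S-Q\bar f_S|.$$
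Let the partition run through an increasing sequence that generates the $\sigma$-field up to null sets. The last term tends to zero by martingale convergence and dominated convergence. □

PROOF OF COROLLARY 5.1. Take $n=s+d$ and $T=(Z_1,\dots,Z_s)$. Let $v_l$ be the variance of the part of degree $l$ in the Hoeffding decomposition of $f_T$, viewed as an element of $L_2(P)$. Then $\sum_llv_l=s\kappa_2^2$.

The function $\bar f_S$ is a conditional expectation of $f_T$, and its variance is $\sum_lv_l\binom sl/\binom nl$. The ratio $\binom sl/\binom nl$ is the probability that a random $l$-subset of $[n]$ avoids $d$ given points, so it is at least $1-ld/n$. Hence
$$\mathbb E\|f_T-\bar f_S\|^2\le\frac dn\sum_llv_l\le d\kappa_2^2.$$
Thus $\mathcal C_s(f_T)\le\mathcal C_s(\bar f_S)+\kappa_2\sqrt d$. Apply Theorem 5.1 with $m=s$. □

PROOF OF THEOREM 5.2. Let $A$ be an independent uniform $s$-subset of $[n]$. Put $\eta_j=1$ for $j\in A$ and $\eta_j=-1$ otherwise, and let $u_i=f_{Z_A}(Z_i')$. Then
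$$L=\mathbb E[u\eta^\top\mid Z,Z'].$$
By polar decomposition there is an orthogonal matrix $O$, depending measurably on $(Z,Z')$, such that
$$\mathbb E\|L\|_1=\mathbb E\langle u,O\eta\rangle.$$

We generate $A$ as follows. Draw a uniform perfect matching of $[n]$ and a standard Gaussian vector $G$. In each pair, keep the index with the larger coordinate of $G$. Then $\mathbb E[G\mid A]=\eta/\sqrt\pi$. The vector $G'=OG$ is standard Gaussian and independent of $(Z,Z')$, and
$$\mathbb E\|L\|_1=\sqrt\pi\,\mathbb E\langle u,G'\rangle.$$

Let $\theta=\sqrt{2\log n}$. Given all these variables, draw independent signs $\sigma_i$ with means $[G_i']_\theta/\theta$. Unconditionally, they are i.i.d. uniform signs independent of $Z'$. We have $0\le u_i\le1$ and $\mathbb E(G_i'-\theta)_+\le1/(n\sqrt{2\pi})$. Therefore
$$\frac1n\mathbb E\|L\|_1\le\sqrt\pi\,\theta\ \mathbb ER_nf_{Z_A}+\frac1n.$$

Take any weighted class, and let $g$ minimize $\pi(f)+P|f_{Z_A}-f|$ over it. The definition of a weighted class gives $\mathbb ER_ng\le\mathbb E\pi(g)$. Since $Z'$ is independent of $Z_A$, we also have
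$$\mathbb ER_n(f_{Z_A}-g)\le\mathbb E\,P|f_{Z_A}-g|.$$
Adding these and taking the infimum over weighted classes gives $\mathbb ER_nf_{Z_A}\le\mathcal C_n(f_T)$. □

PROOF OF PROPOSITION 4.1. Let $\psi(x)=2\Phi(|x|)-1$, where $\Phi$ is the standard normal distribution function. Put $\sigma_j=\operatorname{sign}G_j$. Given $G$, draw the $\xi_j$ independently with means $\psi(G_j)$. Then $(\sigma,\xi)$ has the required law.

Since $\psi(0)=0$, the map $v(G)=\mathbb E[u\mid G]$ is Lipschitz. Almost everywhere,
$$\nabla v(G)=\mathbb E[\Delta\mid G]\operatorname{diag}(\psi'(G_j)),\qquad|\psi'|\le\sqrt{2/\pi}.$$
We have $\bar u=\mathbb E[v(G)\mid\sigma]$, and conditional expectation does not increase $\Gamma$. The first inequality follows from (4.2).

For the second, keep $\sigma$ independent of $G$ and write $2\xi-1=\operatorname{sign}G$. Then
$$\bar\Delta=\mathbb E_\xi[u(2\xi-1)^\top]=\sqrt{\pi/2}\ \mathbb E[uG^\top\mid\sigma].$$
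For a suitable orthogonal matrix $O(\sigma)$, this gives
$$\mathbb E\|\bar\Delta\|_1=\sqrt{\pi/2}\ \mathbb E\langle u,O(\sigma)G\rangle.$$
Since $O(\sigma)G$ is standard Gaussian, the right side is at most $\sqrt{\pi/2}\,\Gamma(u)$. □

## References

Asadi, A. R., Abbe, E. and Verdú, S. (2018). Chaining mutual information and tightening generalization bounds, *Advances in Neural Information Processing Systems*, **31**.

Ball, K., Carlen, E. A. and Lieb, E. H. (1994). Sharp uniform convexity and smoothness inequalities for trace norms, *Invent. Math.*, **115**, 463–482.

Bartlett, P., Montanari, A. and Rakhlin, A. (2021). Deep learning: a statistical viewpoint, *Acta Numerica*, **30**, 87–201.

Bousquet, O. (2003). New approaches to statistical learning theory, *Ann. Inst. Statist. Math.*, **55**, 371–389.

Bousquet, O. and Elisseeff, A. (2002). Stability and generalization, *Journal of Machine Learning Research*, **2**, 499–526.

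Bousquet, O., Klochkov, Y. and Zhivotovskiy, N. (2020). Sharper bounds for uniformly stable algorithms, *Proceedings of the 33rd Conference on Learning Theory*.

Guo, D., Shamai, S. and Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels, *IEEE Trans. Inform. Theory*, **51**, 1261–1282.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution, *Ann. Math. Statist.*, **19**, 293–325.

Liu, J. (2025). Simple and sharp generalization bounds via lifting, arXiv:2508.18682.

Liu, T., Lugosi, G., Neu, G. and Tao, D. (2017). Algorithmic stability and hypothesis complexity, *Proceedings of the 34th International Conference on Machine Learning*.

Milman, E. and Neeman, J. (2022). The Gaussian double-bubble and multi-bubble conjectures, *Ann. of Math.*, **195**, 89–206.

Nagarajan, V. and Kolter, J. Z. (2019). Uniform convergence may be unable to explain generalization in deep learning, *Advances in Neural Information Processing Systems*, **32**.

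Negrea, J., Dziugaite, G. K. and Roy, D. M. (2020). In defense of uniform convergence: generalization via derandomization with an application to interpolating predictors, *Proceedings of the 37th International Conference on Machine Learning*.

Ricard, É. and Xu, Q. (2016). A noncommutative martingale convexity inequality, *Ann. Probab.*, **44**, 867–882.

Sachs, S., van Erven, T., Hodgkinson, L., Khanna, R. and Şimşekli, U. (2023). Generalization guarantees via algorithm-dependent Rademacher complexity, arXiv:2307.02501.

Shalev-Shwartz, S., Shamir, O., Srebro, N. and Sridharan, K. (2010). Learnability, stability and uniform convergence, *Journal of Machine Learning Research*, **11**, 2635–2670.

Soloff, J. A., Barber, R. F. and Willett, R. (2024). Bagging provides assumption-free stability, *Journal of Machine Learning Research*, **25**.

*Synthetic geometry of measure-valued maps* (2027). Preprint, arXiv:2612.50625.

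Talagrand, M. (2021). *Upper and Lower Bounds for Stochastic Processes*, 2nd ed., Springer, Cham.
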